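\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\gam}{\tilde\gamma_{\varphi,p}(T,d)}
\DeclareMathOperator{\card}{card}

\begin{document}

\title[A short proof of the generic chaining bound]{A short proof of the generic chaining bound for $\varphi$-sub-Gaussian processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{60E15; 60G17}
\keywords{$\varphi$-sub-Gaussian distribution; Generic chaining; Moment inequality; Tail probability inequality.}

\begin{abstract}
Chen, Li, Liu and Wang bounded all $p$-th moments, $p\ge1$, of the supremum of a $\varphi$-sub-Gaussian process by a truncated Talagrand-type functional plus weak moments. We give a short, self-contained proof of their inequality, with the constant $34$. A single pointwise inequality replaces the tail estimates for increments, the union bound and the integration of tails. We also deduce the accompanying diameter and tail bounds in sharper forms. These two bounds need corrections as printed, and we show by examples that the corrections are necessary.
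\end{abstract}

\maketitle

\section{Introduction}

Let $(X_t)_{t\in T}$ be a real stochastic process and let $p\ge1$. This paper concerns upper bounds for
\[
\Big\|\sup_{t\in T}|X_t|\Big\|_p:=\sup\Big\{\Big(\E\max_{t\in F}|X_t|^p\Big)^{1/p}:\ F\subset T\text{ finite}\Big\}.
\]
For $p=1$, the work of Dudley \cite{Du} and Fernique \cite{Fe} led to Talagrand's majorizing measure theorem and to generic chaining \cite{T87,T21}. Higher moments are handled by starting the chain near level $\log_2p$. Dirksen \cite[Theorem 3.2]{Di} did this for increments with tails of the form $\exp(-u^\alpha)$, and Lata\l a \cite[Proposition 6.1]{L14} did it in terms of the moments of the increments.

Chen, Li, Liu and Wang \cite{CLLW} treated $\varphi$-sub-Gaussian processes. Their main result, \cite[Theorem 4.1]{CLLW}, states that
\begin{equation}\label{A}
\Big\|\sup_{t\in T}|X_t|\Big\|_p\le C_0\gam+\inf_{t_0\in T}\Big\{2\sup_{t\in T}\|X_t-X_{t_0}\|_p+\|X_{t_0}\|_p\Big\},
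\end{equation}
where $C_0$ is universal, $d$ is the natural distance of the process, and $\tilde\gamma_{\varphi,p}$ is a Talagrand-type functional. Two consequences are listed there. With $\Delta(T)$ the diameter of $T$ and $\varphi^*$ the convex conjugate of $\varphi$, they read
\begin{equation}\label{B}
\Big\|\sup_{t\in T}|X_t|\Big\|_p\le C\gam+C(\sqrt p+p)\Delta(T)
\end{equation}
and, for $u\ge\sqrt2$,
\begin{equation}\label{C}
\Prob\Big(\sup_{t\in T}|X_t-X_{t_0}|\ge C\gam+C\big(\sqrt{\varphi^*(u)}+\varphi^*(u)\big)\Delta(T)\Big)\le e^{-\varphi^*(u)}.
\end{equation}

The proofs in \cite{CLLW,Di,L14} all reach moments by way of probabilities. They introduce a deviation parameter, estimate the tail of each link of the chain, take a union bound, and integrate over the parameter. We show that these steps can be replaced by the inequality
\begin{equation}\label{key}
\Big(\max_i y_i\Big)^p\le 1+\sum_i y_i^{q_i}\qquad(y_i\ge0,\ q_i\ge p),
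\end{equation}
valid for any finite family because $y^p\le1$ when $y\le1$ and $y^p\le y^{q_i}$ when $y\ge1$. We apply it once, to the normalized links of all levels together, and take expectations. This proves \eqref{A} exactly as stated, with $C_0=34$.

The consequences \eqref{B} and \eqref{C} are false if read literally with a universal $C$. In \eqref{B}, $X_t$ must be replaced by $X_t-X_{t_0}$, and both bounds need a normalization of $\varphi$; both adjustments appear inside the proof in \cite{CLLW}. Moreover, \eqref{C} needs $\Delta(T)>0$, and it cannot hold for arbitrarily large $p$ at fixed $u$. With the two adjustments, we prove \eqref{B} for all $p$, and \eqref{C} for $\Delta(T)>0$ and $p\le\varphi^*(u)$, which includes $p=1$ for every $u\ge\sqrt2$. Both follow from sharper bounds that hold for all $\varphi$, $p$ and $u$.

The chain and its truncation are taken from the works cited above. Controlling all increments by one random variable goes back to Garsia, Rodemich and Rumsey \cite{GRR}; see also Bednorz \cite{Be}. Inequality \eqref{key} is an elementary truncation, and to our recollection a first-moment truncation with growing exponents is used by Lata\l a in \cite{L23}. Our contribution is the shortened proof that results from applying it to the whole chain for every $p$.

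We write $\|\xi\|_q=(\E|\xi|^q)^{1/q}$ and $a\vee b=\max\{a,b\}$. Probabilities involving $\sup_{t\in T}$ are understood, like moments, as suprema over finite subsets of $T$. Section 2 contains what we need on $\varphi$-sub-Gaussian variables, and Section 3 recalls the functional and the chain. The main theorem is stated and proved in Section 4. Section 5 gives the counterexamples and an application to general processes, and Section 6 compares the proofs.

\section{$\varphi$-sub-Gaussian distribution}

This class of distributions is due to Kozachenko and Ostrovsky \cite{KO}. The facts in this section are classical, see Buldygin and Kozachenko \cite{BK}, and we include their proofs.

\begin{definition}
An Orlicz $N$-function is an even convex function $\varphi:\mathbb R\to[0,\infty)$, increasing on $[0,\infty)$, such that $\varphi(0)=0$ and $\varphi(x)/x$ tends to $0$ as $x\to0$ and to $\infty$ as $x\to\infty$. Its convex conjugate is $\varphi^*(u)=\sup_{y\in\mathbb R}(uy-\varphi(y))$.
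\end{definition}

The function $\varphi^*$ is convex and vanishes at $0$. By the two limits it is positive and finite on $(0,\infty)$. It is therefore an increasing bijection of $[0,\infty)$, and we abbreviate its inverse by
\[
\psi:=\varphi^{*(-1)}.
\]
Since $\psi$ is concave and $\psi(0)=0$,
\begin{equation}\label{concave}
\psi(\beta x)\le\beta\psi(x)\qquad(\beta\ge1,\ x\ge0).
\end{equation}

\begin{definition}
A random variable $\xi$ is $\varphi$-sub-Gaussian if, for some $a>0$,
\begin{equation}\label{mgf}
\E e^{\lambda\xi}\le e^{\varphi(a\lambda)}\qquad\text{for all }\lambda\in\mathbb R.
\end{equation}
The infimum of such $a$ is denoted by $\tau_\varphi(\xi)$. A process $(X_t)_{t\in T}$ is $\varphi$-sub-Gaussian if each $X_t$ is, and we then put
\[
d(s,t)=\tau_\varphi(X_s-X_t),\qquad \Delta(T)=\sup_{s,t\in T}d(s,t).
\]
\end{definition}

\begin{remark}
The function $d$ is a finite pseudometric. Indeed, $\tau_\varphi(-\xi)=\tau_\varphi(\xi)$. If \eqref{mgf} holds for $(\xi,a)$ and for $(\xi',a')$, then convexity of the exponential gives, with $\theta=a/(a+a')$,
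\[
\E e^{\lambda(\xi+\xi')}\le\theta\,\E e^{\lambda\xi/\theta}+(1-\theta)\,\E e^{\lambda\xi'/(1-\theta)}\le e^{\varphi((a+a')\lambda)}.
\]
The $Q$-condition on $\varphi$, assumed in \cite{CLLW}, will not be used.
\end{remark}

\begin{lemma}\label{moment}
If $\xi$ is $\varphi$-sub-Gaussian and $q\ge1$, then $\|\xi\|_q\le2^{1/q}\psi(q)\tau_\varphi(\xi)$.
\end{lemma}

\begin{proof}
Let $a$ satisfy \eqref{mgf}, and choose $b>0$ with $\varphi(b)=q$. From $x\le e^{x-1}$ we get
\[
\E\Big(\frac{b|\xi|}{aq}\Big)^q\le e^{-q}\,\E e^{b|\xi|/a}\le2e^{-q}e^{\varphi(b)}=2,
\]
so $\|\xi\|_q\le2^{1/q}(q/b)\tau_\varphi(\xi)$. The quantity $qy/b-\varphi(y)$ is at most $q$ for $y\le b$, and by convexity it is at most $0$ for $y\ge b$. Hence $\varphi^*(q/b)\le q$, that is, $q/b\le\psi(q)$.
\end{proof}

\section{Talagrand's chaining functional}

For $1\le p<\infty$ put $k=\lfloor\log_2p\rfloor$, so that $2^k\le p<2^{k+1}$. The following functional was introduced in \cite{CLLW}, after Talagrand \cite{T21} and Dirksen \cite{Di}.

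\begin{definition}
Let
\[
\gam=\inf\sup_{t\in T}\sum_{n\ge k}\psi(2^n)\,d(t,T_n),
\]
where the infimum runs over all sequences of nonempty sets $T_n\subset T$ with $\card T_n\le2^{2^n}$.
\end{definition}

This quantity is nonincreasing in $p$. We use it through the standard nearest-point chain, stopped after finitely many steps so that no question of convergence arises.

\begin{lemma}\label{chain}
Let $F\subset T$ be finite and let $\Gamma>\gam$. There are $N>k$ and maps $\pi_n:F\to T$, $k\le n\le N$, such that $\card\pi_n(F)\le2^{2^n}$ and, for every $t\in F$,
\[
\pi_N(t)=t,\qquad\sum_{n=k+1}^N\psi(2^n)\,d(\pi_n(t),\pi_{n-1}(t))\le3\Gamma.
\]
\end{lemma}

\begin{proof}
Take sets $T_n$ for which the supremum in the definition is at most $\Gamma$, and take $N>k$ with $\card F\le2^{2^N}$. Put $\pi_N(t)=t$, and for $n<N$ let $\pi_n(t)$ be a point of $T_n$ nearest to $t$. Then $\sum_{n=k}^N\psi(2^n)d(t,\pi_n(t))\le\Gamma$. By the triangle inequality and \eqref{concave},
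\[
\psi(2^n)d(\pi_n(t),\pi_{n-1}(t))\le\psi(2^n)d(t,\pi_n(t))+2\psi(2^{n-1})d(t,\pi_{n-1}(t)).
\]
Summing over $n$ proves the lemma.
\end{proof}

\section{Upper bounds and tail bounds via generic chaining}

\begin{theorem}\label{main}
Let $\varphi$ be an Orlicz $N$-function, let $(X_t)_{t\in T}$ be a $\varphi$-sub-Gaussian process, and let $1\le p<\infty$. For every $t_0\in T$,
\begin{equation}\label{m1}
\Big\|\sup_{t\in T}|X_t-X_{t_0}|\Big\|_p\le34\,\gam+2\sup_{t\in T}\|X_t-X_{t_0}\|_p.
\end{equation}
In particular, \eqref{A} holds with $C_0=34$. Furthermore,
\begin{equation}\label{m2}
\Big\|\sup_{t\in T}|X_t-X_{t_0}|\Big\|_p\le34\,\gam+4\psi(p)\Delta(T),
\end{equation}
and for every $u>0$,
\begin{equation}\label{m3}
\Prob\Big(\sup_{t\in T}|X_t-X_{t_0}|>34e\,\gam+4e\,(u\vee\psi(p))\Delta(T)\Big)\le e^{-\varphi^*(u)}.
\end{equation}
\end{theorem}

\begin{corollary}\label{cor}
In the setting of Theorem \ref{main}, put $\kappa=\psi(1)$. Then
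\begin{equation}\label{c1}
\Big\|\sup_{t\in T}|X_t-X_{t_0}|\Big\|_p\le34\,\gam+4\kappa p\,\Delta(T).
\end{equation}
If $\Delta(T)>0$, then for every $u>0$,
\begin{equation}\label{c2}
\Prob\Big(\sup_{t\in T}|X_t-X_{t_0}|\ge93\,\gam+11\kappa\,(\varphi^*(u)\vee p)\Delta(T)\Big)\le e^{-\varphi^*(u)}.
\end{equation}
\end{corollary}

\begin{remark}
The proof in \cite{CLLW} normalizes $\varphi$ by $\varphi(x)=x^2/2$ for $|x|<\sqrt2$. In that case $\varphi^*(\sqrt2)\ge2-\varphi(\sqrt2)=1$, so $\kappa\le\sqrt2$ and all the constants above are universal. Then \eqref{c1} gives \eqref{B} for $X_t-X_{t_0}$. Likewise \eqref{c2} gives \eqref{C} when $p\le\varphi^*(u)$, and so for all $u\ge\sqrt2$ when $p=1$. The square-root terms are not needed.
\end{remark}

\begin{proof}[Proof of Theorem \ref{main}]
We may assume that $\gam<\infty$. Fix a finite set $F\subset T$ and a number $\Gamma>\gam$, and take the maps $\pi_n$ of Lemma \ref{chain}. For $k<n\le N$, the links
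\[
D_n(t)=X_{\pi_n(t)}-X_{\pi_{n-1}(t)},\qquad t\in F,
\]
form a set $\mathcal D_n$ of at most $2^{2^n}2^{2^{n-1}}$ random variables. Put
\[
Z=\max_{k<n\le N}\ \max_{D\in\mathcal D_n}\frac{|D|}{4\|D\|_{2^n}},
\]
where the ratio is read as $0$ if $D=0$ almost surely. Apply \eqref{key} with the exponent $2^n>p$ at level $n$. Each ratio raised to this power has expectation at most $4^{-2^n}$, so
\begin{equation}\label{Z}
\E Z^p\le1+\sum_{n>k}2^{2^n}2^{2^{n-1}}4^{-2^n}=1+\sum_{n>k}2^{-2^{n-1}}\le2.
\end{equation}
By telescoping, almost surely and for all $t\in F$,
\[
|X_t-X_{t_0}|\le4Z\sum_{n=k+1}^N\|D_n(t)\|_{2^n}+\Big(\sum_{s\in\pi_k(F)}|X_s-X_{t_0}|^p\Big)^{1/p}.
\]
Take the maximum over $t$ and then the $L_p$ norm. Since $\|Z\|_p\le2$ and $\card\pi_k(F)\le2^p$,
\begin{equation}\label{general}
\Big\|\max_{t\in F}|X_t-X_{t_0}|\Big\|_p\le8\max_{t\in F}\sum_{n=k+1}^N\|D_n(t)\|_{2^n}+2\sup_{s\in T}\|X_s-X_{t_0}\|_p.
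\end{equation}
As $2^n\ge2$, Lemma \ref{moment} gives $\|D_n(t)\|_{2^n}\le\sqrt2\,\psi(2^n)d(\pi_n(t),\pi_{n-1}(t))$. By Lemma \ref{chain}, the first term on the right of \eqref{general} is thus at most $24\sqrt2\,\Gamma\le34\,\Gamma$. This proves \eqref{m1}. Adding $\|X_{t_0}\|_p$ and taking the infimum over $t_0$ gives \eqref{A}.

Lemma \ref{moment} also gives $\|X_t-X_{t_0}\|_p\le2\psi(p)\Delta(T)$, and \eqref{m2} follows.

Finally, let $r=\varphi^*(u)\vee p$ and $W=\max_{t\in F}|X_t-X_{t_0}|$. Since $\tilde\gamma_{\varphi,r}\le\tilde\gamma_{\varphi,p}$ and $\psi(r)=u\vee\psi(p)$, inequality \eqref{m2} with exponent $r$ shows that the threshold in \eqref{m3} is at least $e\|W\|_r$. Markov's inequality $\Prob(W>e\|W\|_r)\le e^{-r}$ now yields \eqref{m3}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
By \eqref{concave}, $\psi(r)\le\kappa r$ for $r\ge1$. With $r=p$, this turns \eqref{m2} into \eqref{c1}. With $r=\varphi^*(u)\vee p$, it shows that the threshold in \eqref{c2}, if finite, is strictly larger than the one in \eqref{m3}, because $34e<93$, $4e<11$ and $\Delta(T)>0$. An infinite threshold leaves nothing to prove.
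\end{proof}

\section{Examples and applications}

We first show why \eqref{B} and \eqref{C} had to be corrected. None of the examples affects \eqref{A}. Below, $g_1,g_2,\dots$ are independent standard Gaussian variables.

\subsection{The base point}
Let $\varphi(x)=x^2/2$, $T=\{1\}$ and $X_1=g_1$. Then $\gam=\Delta(T)=0$, so \eqref{B} would give $\|g_1\|_p=0$. Thus $X_{t_0}$ has to be subtracted. The event in \eqref{C} is certain here, which explains the assumption $\Delta(T)>0$ in \eqref{c2}.

\subsection{The normalization of $\varphi$}
Let $\varphi(x)=a^2x^2/2$, $T=\{0,1\}$, $t_0=0$, $X_0=0$ and $X_1=g_1$. Then $\Delta(T)=1/a$, and $\gam=0$ because $T_n=T$ is allowed for every $n\ge0$. Take $p=1$ and $u=\sqrt2\,a$, so that $\varphi^*(u)=1$. Then \eqref{B} and \eqref{C} become
\[
\E|g_1|\le2C/a,\qquad\Prob(|g_1|\ge2C/a)\le e^{-1}.
\]
Both fail for large $a$. Hence the factor $\kappa$, which equals $\sqrt2\,a$ here, cannot be omitted from Corollary \ref{cor}.

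\subsection{The range of $p$ in the tail bound}
Let $\varphi(x)=x^2/2$, $p=2^k$, $T=\{1,\dots,2^p\}$ and $X_t=g_t$. Then $\Delta(T)=\sqrt2$ and $\gam=0$. For $u=\sqrt2$, \eqref{C} would give
\[
\Prob\Big(\max_{t\le2^p}|g_t-g_1|\ge2\sqrt2\,C\Big)\le e^{-1},
\]
while the left side tends to $1$ as $k\to\infty$. So $p$ must either be restricted in terms of $u$ or enter the diameter term, as it does in \eqref{m3} and \eqref{c2}.

\subsection{General processes}
The derivation of \eqref{general} does not involve $\varphi$. It applies to any process whose increments have finite moments of all orders, and to any maps $\pi_k,\dots,\pi_N:F\to T$ with $\card\pi_n(F)\le2^{2^n}$ and $\pi_N(t)=t$. It therefore also gives a proof, without tail estimates, of a moment bound of the type of \cite[Proposition 6.1]{L14}. On reading $|\cdot|$ as a norm, the same lines cover processes with values in a separable Banach space.

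\section{Discussions}

The proof in \cite{CLLW} starts from the Chernoff bound for increments. It sums the probabilities of exceptional events depending on a deviation parameter, and integrates the resulting tail by comparison with Gaussian moments. A second integration, followed by Stirling's formula, produces the diameter term. The proof of \cite[Theorem 3.2]{Di} has the same structure and rests on five auxiliary lemmas. The most economical earlier argument that we know is that of \cite[Proposition 6.1]{L14}. It still passes from moments to tails, sums these, and returns to moments by integration by parts. To reach the $\varphi$-sub-Gaussian setting, it would also need Lemmas \ref{moment} and \ref{chain}.

Here the passage through tails is replaced by the single line \eqref{Z}. The sum in that line does the work of the union bound, but it has no free parameter and it already estimates the $p$-th moment. Lemma \ref{moment} serves for both the links and the diameter term, so no probability is estimated until the tail bound itself.

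The deviation term in \eqref{m3} grows like $u\Delta(T)$, whereas that in \eqref{C} grows like $\varphi^*(u)\Delta(T)$. For $\varphi(x)=x^2/2$, this is the difference between a Gaussian and an exponential tail, and \eqref{m3} has the order found in \cite{Di}. For index-dependent tail bounds, which we have not pursued, see Bahmani \cite{Ba} and Hu and Simchi-Levi \cite{HS}.

\begin{thebibliography}{99}

\bibitem{Ba} S. Bahmani, \emph{Instance-dependent uniform tail bounds for empirical processes}, arXiv:2209.10053.

\bibitem{Be} W. Bednorz, \emph{A theorem on majorizing measures}, Ann. Probab. \textbf{34} (2006), 1771--1781.

\bibitem{BK} V. V. Buldygin and Yu. V. Kozachenko, \emph{Metric Characterization of Random Variables and Random Processes}, American Mathematical Society, 2000.

\bibitem{CLLW} Y. Chen, P. Li, D. Liu and H. Wang, \emph{On Talagrand's functional and generic chaining}, arXiv:2309.05498.

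\bibitem{Di} S. Dirksen, \emph{Tail bounds via generic chaining}, Electron. J. Probab. \textbf{20} (2015), no. 53, 1--29.

\bibitem{Du} R. M. Dudley, \emph{The sizes of compact subsets of Hilbert space and continuity of Gaussian processes}, J. Funct. Anal. \textbf{1} (1967), 290--330.

\bibitem{Fe} X. Fernique, \emph{R\'egularit\'e des trajectoires des fonctions al\'eatoires gaussiennes}, Lecture Notes in Math., vol. 480, Springer, 1975, pp. 1--96.

\bibitem{GRR} A. M. Garsia, E. Rodemich and H. Rumsey, Jr., \emph{A real variable lemma and the continuity of paths of some Gaussian processes}, Indiana Univ. Math. J. \textbf{20} (1970), 565--578.

\bibitem{HS} H. Hu and D. Simchi-Levi, \emph{Simultaneous pointwise majorization for mixed tail processes with applications in Gaussian chaos and ergodic diffusions}, arXiv:2609.01576.

\bibitem{KO} Yu. V. Kozachenko and E. I. Ostrovsky, \emph{Banach spaces of random variables of sub-Gaussian type}, Teor. Veroyatn. Mat. Statist. \textbf{32} (1985), 42--53.

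\bibitem{L14} R. Lata\l a, \emph{Sudakov-type minoration for log-concave vectors}, Studia Math. \textbf{223} (2014), 251--274; arXiv:1311.6428.

\bibitem{L23} R. Lata\l a, \emph{Bounding suprema of canonical processes via convex hull}, High Dimensional Probability IX, Birkh\"auser, 2023.

\bibitem{T87} M. Talagrand, \emph{Regularity of Gaussian processes}, Acta Math. \textbf{159} (1987), 99--149.

\bibitem{T21} M. Talagrand, \emph{Upper and Lower Bounds for Stochastic Processes: Decomposition Theorems}, 2nd ed., Springer, 2021.

\end{thebibliography}

\end{document}
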